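# A short proof of the comparison theorem for two approximate proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tao (2007) compared two prediction-correction methods for solvable monotone variational inequalities on a closed convex set. Her main theorem bounds the progress of each method from below and shows that the bound for Algorithm II exceeds the bound for Algorithm I by at least the squared distance between the two new iterates. We obtain the whole theorem by evaluating one chain of inequalities at two points. The two bounds are values of a single quadratic function, which Algorithm I minimizes, while Algorithm II minimizes a quadratic that lies above it on the feasible set. The proof covers every positive step size and every prediction error. We also derive the contraction estimate under Tao's inexactness criterion. Convergence follows when the operator is continuous, the proximal parameters are bounded away from zero, and the relaxation factors satisfy $\sum\gamma_k(2-\gamma_k)=\infty$; the last condition cannot be dropped. Finally, an example shows that the comparison can be strict while both bounds are attained.

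**Key words:** Monotone variational inequality, Approximate proximal point algorithm, Prediction and correction, Projection and contraction methods, Three-point inequality

## INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $P_\Omega$ be the Euclidean projection onto it. For $F:\Omega\to\mathbb R^n$, the problem VI$(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(x-u^*)^{\mathrm T}F(u^*)\ge 0,\quad\forall x\in\Omega. \tag{1}$$

We consider monotone $F$, that is,

$$(x-y)^{\mathrm T}[F(x)-F(y)]\ge0,\quad\forall x,y\in\Omega. \tag{2}$$

From $u^k\in\Omega$ and $\beta_k>0$, the proximal point algorithm (Rockafellar, 1976) moves to the solution of $x=P_\Omega[u^k-\beta_kF(x)]$. Its approximate versions accept a predictor $\tilde v^k\in\Omega$ with an error vector $\xi^k$:

$$\tilde v^k=P_\Omega[u^k-\beta_kF(\tilde v^k)+\xi^k]. \tag{3}$$

The predictor supplies two directions,

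$$d^k:=u^k-\tilde v^k+\xi^k,\qquad g^k:=\beta_kF(\tilde v^k). \tag{4}$$

With a step size $\alpha>0$, the new iterates of Algorithms I and II are

$$u_{\mathrm I}:=P_\Omega[u^k-\alpha d^k],\qquad u_{\mathrm{II}}:=P_\Omega[u^k-\alpha g^k]. \tag{5}$$

Tao (2007) starts from an approximate proximal point $v^k\in\Omega$ and takes $\tilde v^k=P_\Omega[u^k-\beta_kF(v^k)]$. This is Eq.(3) with $\xi^k=\beta_k[F(\tilde v^k)-F(v^k)]$. Her "extending Algorithm II" admits other error vectors. We allow any pair $(\tilde v^k,\xi^k)$ satisfying Eq.(3), so all these methods are covered at once.

For a solution $u^*$ and $j\in\{\mathrm I,\mathrm{II}\}$, define

$$\theta_j:=\|u^k-u^*\|^2-\|u_j-u^*\|^2,\qquad \Phi_j:=\Phi(\alpha)+\|u^k-\alpha d^k-u_j\|^2, \tag{6}$$

where

$$\Phi(\alpha):=2\alpha(u^k-\tilde v^k)^{\mathrm T}d^k-\alpha^2\|d^k\|^2. \tag{7}$$

The main theorem of (Tao, 2007) is

$$\theta_{\mathrm I}\ge\Phi_{\mathrm I},\qquad\theta_{\mathrm{II}}\ge\Phi_{\mathrm{II}},\qquad\Phi_{\mathrm{II}}\ge\Phi_{\mathrm I}+\|u_{\mathrm I}-u_{\mathrm{II}}\|^2. \tag{8}$$

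These are Eqs.(15)~(17) of that paper, proved in its Theorems 1, 2 and 6. A square is missing from its Eq.(15) but appears in its Eq.(32).

The two corrections descend from the methods of Tseng (2000) and Korpelevich (1976), respectively. Comparisons of this kind were made by He *et al.* (2004; 2009). The pairing of two directions with one step size is developed in (He *et al.*, 2012; Cai *et al.*, 2014; He, 2018). Tao proves the three inequalities separately, expanding the distance to $u^*$ for each method and then regrouping the cross terms. Dong *et al.* (2018, Lemma 3.3) use the same calculation for a variant of Algorithm II.

Our proof replaces these calculations by a comparison of two quadratic functions. Its ingredients are known:

- The growth of a proximal objective away from its minimizer is the three-point inequality (Chen and Teboulle, 1993).
- Bounding the progress of an extragradient step by the value of its proximal subproblem is familiar from (Nemirovski, 2004), and occurs in expanded form in Eq.(43) of (Tao, 2007).
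- The inequality between the two directions, Eq.(11) below, underlies the framework of He *et al.* (2012). It is also a case of Lemma 4 of (Nesterov, 2023).

What we add is the observation that $\Phi_{\mathrm I}$ and $\Phi_{\mathrm{II}}$ are values of the same proximal objective. This makes all of Eq.(8) a consequence of one chain. We have not seen this argument elsewhere and know no shorter one, although our line-by-line comparison is limited to (Tao, 2007; Dong *et al.*, 2018; Nesterov, 2023).

Section 2 recalls the projection inequality, and Section 3 establishes the chain. Section 4 proves Eq.(8) and then treats contraction and convergence. Section 5 contains two examples, and Section 6 concludes.

Throughout, $F$ is monotone and the solution set $\Omega^*$ is nonempty. When a single step is discussed, we omit the index $k$.

## PRELIMINARIES

We need only the basic property of the projection, in two equivalent forms. For $w\in\mathbb R^n$ and $x\in\Omega$,

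$$(w-P_\Omega w)^{\mathrm T}(x-P_\Omega w)\le0, \tag{9}$$

$$\|w-x\|^2\ge\|w-P_\Omega w\|^2+\|x-P_\Omega w\|^2. \tag{10}$$

Eq.(9) holds because the distance from $w$ cannot decrease as one moves from $P_\Omega w$ towards $x$. Eq.(10) is Eq.(9) rewritten by the law of cosines.

Take $w=u-g+\xi$ in Eq.(9). Then $P_\Omega w=\tilde v$ and $w-\tilde v=d-g$, so

$$d^{\mathrm T}(x-\tilde v)\le g^{\mathrm T}(x-\tilde v),\quad\forall x\in\Omega. \tag{11}$$

For $u^*\in\Omega^*$, Eqs.(2) and (1) give

$$g^{\mathrm T}(u^*-\tilde v)\le\beta F(u^*)^{\mathrm T}(u^*-\tilde v)\le0. \tag{12}$$

## PRELIMINARY ANALYSIS FOR ALGORITHMS I AND II

For $p\in\{d,g\}$, write $u_p:=P_\Omega[u-\alpha p]$, so that $u_d=u_{\mathrm I}$ and $u_g=u_{\mathrm{II}}$. Define

$$Q_p(x):=\|x-u\|^2+2\alpha p^{\mathrm T}(x-\tilde v). \tag{13}$$

Completing the square gives

$$Q_p(x)=\|u-\alpha p-x\|^2+2\alpha(u-\tilde v)^{\mathrm T}p-\alpha^2\|p\|^2. \tag{14}$$

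For $p=d$ the constant term is $\Phi(\alpha)$. Hence

$$\Phi_{\mathrm I}=Q_d(u_{\mathrm I}),\qquad\Phi_{\mathrm{II}}=Q_d(u_{\mathrm{II}}).$$

**Lemma 1** For $\alpha>0$, $p\in\{d,g\}$ and $x\in\Omega$,

$$Q_g(x)\ \ge\ Q_p(x)\ \ge\ Q_p(u_p)+\|x-u_p\|^2. \tag{15}$$

**Proof** The first inequality is Eq.(11) if $p=d$, and is trivial if $p=g$. By Eq.(14), the second is Eq.(10) with $w=u-\alpha p$ and a constant added to both sides. ∎

## MAIN THEORETICAL RESULT

**Theorem 1** Let $u\in\Omega$ and $\beta>0$, and let $(\tilde v,\xi)$ satisfy Eq.(3). Then, for every $\alpha>0$ and $u^*\in\Omega^*$,

$$\theta_{\mathrm I}\ge\Phi_{\mathrm I}\qquad\text{and}\qquad\theta_{\mathrm{II}}\ge\Phi_{\mathrm{II}}\ge\Phi_{\mathrm I}+\|u_{\mathrm I}-u_{\mathrm{II}}\|^2.$$

**Proof** Put $x=u^*$ in Eq.(15). The left side is at most $\|u-u^*\|^2$ by Eq.(12), so the choices $p=d$ and $p=g$ give

$$\theta_{\mathrm I}\ge Q_d(u_{\mathrm I})=\Phi_{\mathrm I},\qquad\theta_{\mathrm{II}}\ge Q_g(u_{\mathrm{II}}).$$

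Now put $x=u_{\mathrm{II}}$ and $p=d$ in Eq.(15). It reads

$$Q_g(u_{\mathrm{II}})\ge\Phi_{\mathrm{II}}\ge\Phi_{\mathrm I}+\|u_{\mathrm I}-u_{\mathrm{II}}\|^2.\qquad∎$$

**Remark 1** The proof explains the advantage of Algorithm II. Each method progresses by at least the minimum of its own quadratic over $\Omega$, and Algorithm II has the larger quadratic. As in (Tao, 2007), the theorem orders the lower bounds, not $\theta_{\mathrm I}$ and $\theta_{\mathrm{II}}$ themselves.

**Remark 2** Theorem 1 contains Theorems 1, 2, 3 and 6 of (Tao, 2007), and needs neither continuity nor an inexactness criterion. Both proofs rest on projection and monotonicity. The saving is that the single identity Eq.(14) replaces the separate expansions and regroupings in Eqs.(34)~(36), (40)~(44) and (46)~(52) of that paper.

**Remark 3** If $\Omega^*$ is closed, as it is for continuous $F$, the bounds also hold with progress measured by the squared distance to $\Omega^*$. It suffices to choose $u^*$ nearest to $u$.

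We next derive the contraction and convergence results that accompany the comparison. Put $r^k:=u^k-\tilde v^k$. Tao's inexactness criterion is

$$|(r^k)^{\mathrm T}\xi^k|\le\nu\|r^k\|^2,\qquad\|\xi^k\|\le\mu\|r^k\|,\qquad 0<\nu<1\le\mu. \tag{16}$$

If $r^k=0$, then $d^k=0$, so $u^k\in\Omega^*$ by Eq.(11) and the method stops. Otherwise the step size is

$$\alpha_k=\gamma_k\alpha_k^*,\qquad\alpha_k^*=\frac{(r^k)^{\mathrm T}d^k}{\|d^k\|^2},\qquad\gamma_k\in(0,2). \tag{17}$$

**Theorem 2** Suppose that Eqs.(3) and (16) hold and $r^k\ne0$. Let $u^{k+1}$ be either point of Eq.(5), with the step size of Eq.(17). Then, for all $u^*\in\Omega^*$,

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_k(2-\gamma_k)\frac{(1-\nu)^2}{1+\mu^2}\|r^k\|^2. \tag{18}$$

**Proof** Since $d=r+\xi$, Eq.(16) gives $r^{\mathrm T}d\ge(1-\nu)\|r\|^2>0$ and

$$\|d\|^2=2r^{\mathrm T}d+\|\xi\|^2-\|r\|^2\le\Big(2+\frac{\mu^2-1}{1-\nu}\Big)r^{\mathrm T}d\le\frac{1+\mu^2}{1-\nu}\,r^{\mathrm T}d.$$

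Thus $\alpha^*\ge(1-\nu)/(1+\mu^2)$. By Theorem 1, either method progresses by at least $\Phi(\gamma\alpha^*)=\gamma(2-\gamma)\alpha^*r^{\mathrm T}d$. Inserting the lower bounds for $\alpha^*$ and $r^{\mathrm T}d$ gives Eq.(18). ∎

**Theorem 3** Let $F$ be continuous and $\inf_k\beta_k>0$. Suppose that every step is as in Theorem 2, with fixed $\nu$ and $\mu$, and that $\sum_k\gamma_k(2-\gamma_k)=\infty$. Then $\{u^k\}$ converges to a point of $\Omega^*$.

**Proof** By Eq.(18), $\{u^k\}$ is bounded and $\sum_k\gamma_k(2-\gamma_k)\|r^k\|^2<\infty$. Hence, along some subsequence, $r^k\to0$ and $u^k\to u^\infty\in\Omega$. Along it we also have $\tilde v^k\to u^\infty$ and $\|d^k\|\le(1+\mu)\|r^k\|\to0$.

Divide Eq.(11) by $\beta_k$ and pass to the limit. This gives $F(u^\infty)^{\mathrm T}(x-u^\infty)\ge0$ for all $x\in\Omega$, so $u^\infty\in\Omega^*$. By Eq.(18), $\|u^k-u^\infty\|$ is nonincreasing, and therefore the whole sequence converges. ∎

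**Remark 4** Theorems 2 and 3 correspond to Theorems 4 and 5 of (Tao, 2007), and use the standard Fejér monotonicity argument. The divergence condition is not stated there. It holds for every constant $\gamma\in(0,2)$, including Tao's choice $\gamma=1.8$. Example 1 shows that convergence can fail for every sequence $\{\gamma_k\}$ that violates it.

## EXAMPLES

The proofs above do not depend on this section. In both examples $v^k=u^k$ and $\beta_k=1$, so that $\tilde v=P_\Omega[u-F(u)]$ and $\xi=F(\tilde v)-F(u)$.

**Example 1** Following Tao (2007), let $\Omega=\mathbb R^2$ and $F(x)=Mx$, where $M$ is the rotation through a right angle. The only solution is $0$. For $u\neq0$ we have $r=Mu$, $\xi=u$ and $d=g=u+Mu$. Thus Eq.(16) holds, $\alpha^*=1/2$, and

$$\theta_{\mathrm I}=\theta_{\mathrm{II}}=\Phi_{\mathrm I}=\Phi_{\mathrm{II}}=2\alpha(1-\alpha)\|u\|^2.$$

All three inequalities in Eq.(8) are therefore equalities. With the step size of Eq.(17),

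$$\|u^{k+1}\|^2=\big[1-\tfrac12\gamma_k(2-\gamma_k)\big]\|u^k\|^2.$$

For $u^0\ne0$, the iterates converge to the solution exactly when $\sum_k\gamma_k(2-\gamma_k)=\infty$.

**Example 2** Tao (2007) closes by asking whether the third inequality in Eq.(8) can be strict when the first two are equalities. It can. Let $m=(-3,3,-5)$, $w=(-1,1,-2)$, and

$$\Omega=\{x\in\mathbb R^3\mid x_2\ge0,\ m^{\mathrm T}x\le0\},\qquad F(x)=(-x_3/2,\ 16,\ x_1/2)+(w^{\mathrm T}x)w.$$

The linear part of $F$ is a skew-symmetric matrix plus $ww^{\mathrm T}$, so $F$ is monotone. The point $u^*=0$ is a solution because $F(0)=(0,16,0)$.

This solution is unique. Any solution $x$ satisfies $0\ge x^{\mathrm T}F(x)=16x_2+(w^{\mathrm T}x)^2$, which forces $x=t(8,0,-4)$ with $t\ge0$. If $t>0$, then $F(x)=(2t,16,4t)$, and the feasible point $x-\varepsilon(1,0,2)$ violates Eq.(1) for small $\varepsilon>0$.

Take $u=(8,8,0)$ and $\alpha=1/2$. Then

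$$\tilde v=(8,0,-4),\quad r=(0,8,4),\quad\xi=(2,0,0),\quad d=(2,8,4),\quad g=(2,16,4).$$

Eq.(16) holds, $\alpha<\alpha^*=20/21$, and $\Phi(\alpha)=59$. The new iterates are

$$u_{\mathrm I}=(7,4,-2)-m/43,\qquad u_{\mathrm{II}}=(7,0,-2).$$

Consequently $\theta_{\mathrm I}=\Phi_{\mathrm I}=59+\frac1{43}$ and $\theta_{\mathrm{II}}=\Phi_{\mathrm{II}}=75$, while

$$\Phi_{\mathrm{II}}-\Phi_{\mathrm I}=16-\tfrac1{43}\ >\ 16-\tfrac{23}{43}=\|u_{\mathrm I}-u_{\mathrm{II}}\|^2.$$

## CONCLUSION

Algorithms I and II minimize the quadratics $Q_d$ and $Q_g$ over $\Omega$, and the prediction step guarantees $Q_d\le Q_g$ on $\Omega$. Combined with the projection inequality, this gives the chain Eq.(15). Evaluating the chain at a solution and at the iterate of Algorithm II proves Tao's comparison theorem in full. Contraction and convergence follow under the further hypotheses of Theorems 2 and 3.
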